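# The Optimal Number of Projections for Continuous Monotone Variational Inequalities on Convex Sets with a Known Interior Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a real Hilbert space that contains a known ball of radius $\rho$. Let $A$ be monotone and continuous on the interior of $C$, and suppose that the associated variational inequality is solvable. We give a strongly convergent method whose iterations consist of one projection onto $C$ and finitely many evaluations of $A$, all in the interior of $C$. Given a bound $R\ge\rho$ on the distance from the centre of the ball to a solution, the residual after $n$ projections is at most $144\,(R/\rho)(R+a)/n$, where $a$ is the norm of $A$ at the centre. No modulus of continuity and no other bound on $A$ enters. The restricted gap function is reduced to $\varepsilon aR$ with $O(R/(\rho\varepsilon))$ projections. In infinite dimensions and for $R\ge4\rho$, we prove that this order is optimal among all deterministic and randomized methods with feasible output, even if $A$ is affine and completely known. Evaluations of $A$ are not counted in these bounds.

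## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $A$ be a monotone operator. The variational inequality $\mathrm{VI}(A,C)$ asks for a point $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

We measure the quality of a feasible point by the residual and by the restricted gap function,

$$r(x):=x-P_C(x-Ax),\qquad G_R(x):=\sup\{\langle Ax,x-y\rangle: y\in C,\ \|y\|\le R\}. \tag{2}$$

Projections onto $C$ are often much more expensive than evaluations of $A$. Many modifications of the extragradient method [9] are therefore designed to save projections, see, e.g., [2]. Kanzow and Shehu [7] treat monotone operators that are defined only on $C$ and are uniformly continuous on bounded sets. Their method converges strongly. Each iteration needs two projections and an inner loop that evaluates $A$ but does not project. They ask for a method with a single projection, and Shehu, Li, and Dong [14] propose one for uniformly continuous operators.

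The number of projections per iteration is meaningful only together with the number of iterations. The question behind [7] is thus the following: *if $A$ may be evaluated freely, but only on $C$, how many projections are needed in total?*

For Lipschitz continuous operators, methods based on Halpern's iteration [6] reduce the residual at the rate $O(1/n)$, with a constant depending on the Lipschitz constant, see [19] and, up to a logarithm, [3]. The recent finite-dimensional method of Sun, Zhang, and Zhao [15] converges for all continuous monotone operators, but its rate still requires Lipschitz continuity.

Two approaches avoid a Lipschitz condition on $A$, and both leave the feasible set. Halpern's iteration applied to the splitting operators of Lions and Mercier [11] has an $O(1/n)$ fixed point residual [8, 10, 17]. It needs $A$ outside $C$, and its estimate cannot be transferred to a nearby feasible point without a modulus of continuity. For minimizing a Lipschitz convex function, Thekumparampil et al. [16] reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections, again with evaluations outside $C$. We know of no earlier feasible method whose residual rate is independent of both the continuity and the growth of $A$.

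We answer the question for sets containing a known ball, which we translate to $B(0,\rho)$. Let $a:=\|A0\|$, and let a solution lie within distance $R\ge\rho$ of the origin.

- We give a strongly convergent single-projection method for every continuous monotone $A:\operatorname{int}C\to H$. It satisfies $\|r(x_n)\|=O\big(R(R+a)/(\rho n)\big)$ and $G_R(x_n)\le O\big(aR^2/(\rho n)\big)$ with absolute constants. The operator may blow up at the boundary of $C$. An unknown $R$ is handled by doubling.
- If $\dim H=\infty$ and $R\ge4\rho$, the bound on the gap has the optimal order in $n,\rho,R$, and $a$ once $n\ge16R/\rho$. So does the bound on the residual when $A$ is scaled so that $a=R$.
- Without a known ball, no uniform rate is possible in infinite dimensions.

The method applies the Halpern–Peaceman–Rachford iteration to the growing sets $\frac{n}{n+\tau}C$. Shrinking a set to create room for evaluations is a familiar device [4]. The difficulty is that moving the set disturbs the iteration, and the usual perturbation estimate for this disturbance exceeds the room gained. We show that, for this particular schedule, the disturbances telescope in terms of the support function of $C$.

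Section 2 collects some tools. Section 3 states the method and shows that it is well-defined. Its rate and strong convergence are proved in Section 4, and the lower bound in Section 5. Section 6 discusses the scope of the results.

## 2 Preliminaries

We write $B(x,\delta)$ for the closed ball with centre $x$ and radius $\delta$.

**Definition 2.1.** *A mapping $A:X\to H$ on a set $X\subseteq H$ is* monotone *if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in X$. The* normal cone *of $C$ at $p\in C$ is $N_C(p):=\{\zeta:\langle\zeta,y-p\rangle\le0\ \forall y\in C\}$.*

We use the following standard facts, cf. [1]. One has $p=P_Cw$ if and only if $p\in C$ and $w-p\in N_C(p)$. The maps $P_C$, $I-P_C$, and $2P_C-I$ are nonexpansive. For $s>0$, one has $P_{sC}(w)=sP_C(w/s)$.

Part (c) of the first lemma replaces the monotonicity of the normal cone when the set is rescaled.

**Lemma 2.2.** *Let $B(0,\rho)\subseteq C$, $\zeta\in N_C(p)$, and $\zeta'\in N_C(p')$. Put $\sigma:=\langle\zeta,p\rangle$ and $\sigma':=\langle\zeta',p'\rangle$.*

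*(a) If $0\le s<1$, $q\in sC$, and $\|x-q\|<(1-s)\rho$, then $x\in\operatorname{int}C$.*

*(b) $\sigma\ge\rho\|\zeta\|$.*

*(c) $\langle\zeta'-\zeta,\,s'p'-sp\rangle\ge(s'-s)(\sigma'-\sigma)$ for all $s,s'\ge0$.*

*Proof.* Convexity gives $sC+(1-s)B(0,\rho)\subseteq C$, which implies (a). Since $\sigma=\max_{y\in C}\langle\zeta,y\rangle$, we get (b). The left-hand side of (c) equals

$$s'(\sigma'-\langle\zeta,p'\rangle)+s(\sigma-\langle\zeta',p\rangle)\ge s'(\sigma'-\sigma)+s(\sigma-\sigma').\qquad\square$$

**Lemma 2.3.** *If $\nu\in N_C(p)$ and $Ax$ is defined, then $\|r(x)\|\le\|x-p\|+\|Ax+\nu\|$.*

*Proof.* The distance from $r(x)$ to $x-P_C(x+\nu)$ is at most $\|Ax+\nu\|$. The latter vector equals $(I-P_C)(x+\nu)-(I-P_C)(p+\nu)$, so its norm is at most $\|x-p\|$. $\square$

The map $J$ in the next lemma is used only in the analysis.

**Lemma 2.4.** *Let $\operatorname{int}C\neq\emptyset$, let $A:\operatorname{int}C\to H$ be monotone and continuous, and let $\lambda>0$. There is a map $J:H\to H$ with the following properties.*

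*(a) $\langle(v-Jv)-(v'-Jv'),Jv-Jv'\rangle\ge0$ for all $v,v'\in H$. Equivalently, $2J-I$ is nonexpansive.*

*(b) For $x\in\operatorname{int}C$ and $v\in H$, one has $Jv=x$ if and only if $v=x+\lambda Ax$.*

*Proof.* By Zorn's lemma, $\lambda A$ has a maximal monotone extension $\tilde A$. By Minty's theorem [1], $J:=(I+\tilde A)^{-1}$ is single-valued and defined on all of $H$. This gives (a) and the "if" part of (b).

Conversely, let $Jv=x\in\operatorname{int}C$. For $d\in H$ and small $t>0$, monotonicity of $\tilde A$ yields $\langle\lambda A(x+td)-(v-x),d\rangle\ge0$. Letting $t\downarrow0$ and using that $d$ is arbitrary, we obtain $v-x=\lambda Ax$. $\square$

## 3 Projection-type Method

The following hypotheses are in force in Sections 3 and 4.

**Assumption 3.1.**

(a) $C\subseteq H$ is closed and convex, and $B(0,\rho)\subseteq C$ for a known $\rho>0$.

(b) $A:\operatorname{int}C\to H$ is monotone and continuous.

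(c) The set $\mathrm{SOL}:=\{z\in C:\langle Ay,y-z\rangle\ge0\ \ \forall y\in\operatorname{int}C\}$ is nonempty.

If $A$ is monotone and continuous on all of $C$, then SOL is the solution set of (1), by Minty's lemma and the density of $\operatorname{int}C$ in $C$. The form in (c) also makes sense when $A$ is singular on the boundary.

**Algorithm 3.2.** *(Single-projection Method)*

(S.0) *Choose $R\ge\rho$ and compute $a:=\|A0\|$. If $a=0$: STOP. Otherwise, set $\lambda:=\rho/(16a)$.*

(S.1) *Set $\tau:=16R/\rho$, $w_0:=0$, and $n:=0$.*

(S.2) *Put $k_n:=\tau+n$ and $s_n:=n/k_n$. Let $p_0:=0$, and compute $p_n:=P_C(w_n/s_n)$ if $n\ge1$. Set $q_n:=s_np_n$.*

(S.3) *Define*

$$B_n:=B\Big(q_n,\frac{8R}{k_n}\Big),\quad F_n(y):=y+\lambda Ay-(2q_n-w_n),\quad \delta_n:=\frac{R}{k_n(n+1)(n+2)}.$$

*Starting from $y_1:=q_n$, compute*

$$y_{j+1}:=P_{B_n}\Big(y_j-\frac{R}{jk_n}\,\frac{F_n(y_j)}{\|F_n(y_j)\|}\Big)$$

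*as long as $\|F_n(y_j)\|>\delta_n$. Let $x_n$ be the first $y_j$ with $\|F_n(y_j)\|\le\delta_n$.*

(S.4) *Set*

$$w_{n+1}:=\frac{k_n}{k_n+1}\,(x_n-\lambda Ax_n).$$

*If $\|w_{n+1}\|>5R$, replace $R$ by $2R$ and go to (S.1). Otherwise, increase $n$ by one and go to (S.2).*

If $a=0$, the origin is a solution, so we assume $a>0$. The iterations performed with one value of $R$ are called a *run*. We write $t_n:=1-s_n=\tau/k_n$ and record that

$$k_n\ge\tau\ge16,\qquad \tau\lambda a=R,\qquad \frac{8R}{k_n}=\frac{t_n\rho}{2},\qquad k_nk_{n+1}(s_{n+1}-s_n)=\tau. \tag{3}$$

**Remark 3.3.** (a) Within a run, $x_n$ is obtained after exactly $n$ projections onto $C$. The projection onto the ball $B_n$ is given by an explicit formula.

(b) By (3) and Lemma 2.2 (a), $B_n\subseteq\operatorname{int}C$. Hence $A$ is evaluated only at interior points.

(c) The inner loop may be replaced by any procedure that returns $x_n\in B_n$ with $\|F_n(x_n)\|\le\delta_n$. $\Diamond$

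To prove that the inner loop terminates, we show that $F_n$ has a zero inside the small ball $B_n$. For this purpose, we compare a run with an exact iteration. Take $J$ from Lemma 2.4 and define

$$T_n:=(2J-I)(2P_{s_nC}-I),\qquad \hat w_0:=0,\qquad \hat w_{n+1}:=\frac{k_n}{k_{n+1}}T_n\hat w_n .$$

Each $T_n$ is nonexpansive. Let $\hat p_0:=0$ and $\hat p_n:=P_C(\hat w_n/s_n)$ for $n\ge1$, and put

$$\hat q_n:=s_n\hat p_n,\quad \hat\zeta_n:=\hat w_n-\hat q_n,\quad \hat u_n:=J(\hat q_n-\hat\zeta_n),\quad \hat g_n:=\hat q_n-\hat\zeta_n-\hat u_n,$$

$$e_n:=\hat q_n-\hat u_n=\hat\zeta_n+\hat g_n,\qquad \sigma_n:=\langle\hat\zeta_n,\hat p_n\rangle .$$

Then $\hat\zeta_n\in N_C(\hat p_n)$, $\sigma_n\ge0$, and $T_n\hat w_n=\hat w_n-2e_n$. In particular,

$$k_{n+1}\hat w_{n+1}=k_n\hat w_n-2k_ne_n. \tag{4}$$

We also need an identity. If $e=q-u=\zeta+g$ and $w=q+\zeta$, then $w-e=\zeta+u$, and hence

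$$\langle e,w\rangle-\|e\|^2=\langle q-u,\zeta\rangle+\langle\zeta+g,u\rangle=\langle\zeta,q\rangle+\langle g,u\rangle. \tag{5}$$

The first two terms of $\Phi_n$ below form the known potential for Halpern's iteration, cf. [3, 10]. The third term absorbs the motion of the set.

**Lemma 3.4.** *For all $n\ge0$,*

$$\Phi_n:=k_n(k_n-1)\|e_n\|^2+k_n\langle e_n,\hat w_n\rangle+\tau\sigma_n\le R^2 .$$

*Proof.* Apply (5) to the differences of the quantities with indices $n+1$ and $n$. By Lemma 2.2 (c) and Lemma 2.4 (a),

$$\langle e_{n+1}-e_n,\hat w_{n+1}-\hat w_n\rangle-\|e_{n+1}-e_n\|^2\ge(s_{n+1}-s_n)(\sigma_{n+1}-\sigma_n). \tag{6}$$

With $k:=k_n$, equation (4) can be written in the two forms

$$k(\hat w_{n+1}-\hat w_n)=-\hat w_{n+1}-2ke_n,\qquad (k+1)(\hat w_{n+1}-\hat w_n)=-\hat w_n-2ke_n .$$

Multiply (6) by $k(k+1)$. Use the first form in the product with $e_{n+1}$ and the second in the product with $e_n$. The terms $\langle e_{n+1},e_n\rangle$ cancel, and (3) gives

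$$k(k-1)\|e_n\|^2+k\langle e_n,\hat w_n\rangle-(k+1)k\|e_{n+1}\|^2-(k+1)\langle e_{n+1},\hat w_{n+1}\rangle\ge\tau(\sigma_{n+1}-\sigma_n).$$

Thus $\Phi_{n+1}\le\Phi_n$.

Finally, $\hat w_0=0$ and $\sigma_0=0$. Since $J$ is nonexpansive and $J(\lambda A0)=0$, we have $\|e_0\|=\|J0\|\le\lambda a$. Therefore $\Phi_0\le(\tau\lambda a)^2=R^2$. $\square$

**Proposition 3.5.** *The inner loop in (S.3) always terminates. Moreover, every iteration $n$ of a run satisfies*

$$k_n\|e_n\|\le6R,\qquad \hat u_n\in\operatorname{int}C,\qquad \hat g_n=\lambda A\hat u_n, \tag{7}$$

$$k_{n+1}\|w_{n+1}-\hat w_{n+1}\|\le\frac{n+1}{n+2}\,R. \tag{8}$$

*Proof.* We use induction on $n$. At the beginning of iteration $n$, we have $\|w_n\|\le5R$ and $k_n\|w_n-\hat w_n\|\le\frac n{n+1}R$. Hence $\|\hat w_n\|\le\frac{81}{16}R$.

*Step 1: $F_n$ has a zero in the interior of $B_n$.* Let $E:=k_n\|e_n\|$. Lemma 3.4 and $k_n\ge16$ give

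$$15E^2\le81RE+16R^2,$$

so $E\le6R$. The other assertions in (7) now follow from Lemma 2.2 (a) and Lemma 2.4 (b).

Put $u:=J(2q_n-w_n)$. Then $q_n-u=\frac12(I-T_n)w_n$, and $\frac12(I-T_n)$ is nonexpansive. Consequently,

$$\|q_n-u\|\le\|e_n\|+\|w_n-\hat w_n\|\le7R/k_n.$$

Thus $u\in\operatorname{int}B_n$, and $F_n(u)=0$ by Lemma 2.4 (b).

*Step 2: The inner loop is finite.* By continuity at $u$, there is $\eta>0$ such that $B(u,2\eta)\subseteq B_n$ and $\|F_n\|\le\delta_n$ on $B(u,2\eta)$. There is also $h\in(0,\eta]$ such that $\|F_n\|\le\eta$ on $B(u,h)$.

Suppose that the loop does not stop. Then $\|y_j-u\|>2\eta$ for all $j$. Let $d_j:=F_n(y_j)/\|F_n(y_j)\|$ and $y:=u+hd_j$. Since $F_n-I$ is monotone and $\|y_j-y\|\ge\eta$,

$$\langle F_n(y_j),y_j-y\rangle\ge\|y_j-y\|^2+\langle F_n(y),y_j-y\rangle\ge0 .$$

This means $\langle d_j,y_j-u\rangle\ge h$. With $\beta_j:=R/(jk_n)$, it follows that

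$$\|y_{j+1}-u\|^2\le\|y_j-u\|^2-2h\beta_j+\beta_j^2 .$$

This is impossible, because $\sum\beta_j=\infty$ and $\sum\beta_j^2<\infty$.

*Step 3: Proof of (8).* By Lemma 2.4 (b),

$$x_n-\lambda Ax_n=(2J-I)\big(2q_n-w_n+F_n(x_n)\big).$$

This point lies within $\delta_n$ of $T_nw_n$. Therefore

$$k_{n+1}\|w_{n+1}-\hat w_{n+1}\|\le k_n\|w_n-\hat w_n\|+k_n\delta_n\le\frac{nR}{n+1}+\frac{R}{(n+1)(n+2)},$$

which is (8). $\square$

## 4 Convergence Analysis

We first bound the number of runs, then derive the rate, and finally prove strong convergence. Consider the set of pairs

$$Z:=\{(z,\zeta): z\in C,\ \zeta\in N_C(z),\ \langle\lambda Ay+\zeta,y-z\rangle\ge0\ \ \forall y\in\operatorname{int}C\}.$$

If $(z,\zeta)\in Z$, then $z\in\mathrm{SOL}$. If $z\in\mathrm{SOL}$, then $(z,0)\in Z$.

For $(z,\zeta)\in Z$, apply (5) to $\hat q_n-z$, $\hat\zeta_n-\zeta$, $\hat u_n-z$, and $\hat g_n+\zeta$. By (7) and Lemma 2.2 (c), with the scaling factors $s_n$ and $1$, every iteration of a run satisfies

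$$\langle e_n,\hat w_n-z-\zeta\rangle-\|e_n\|^2\ge-t_n\big(\sigma_n-\langle\zeta,z\rangle\big). \tag{9}$$

**Proposition 4.1.** *Let Assumption 3.1 hold. If some $z\in\mathrm{SOL}$ satisfies $\|z\|\le R$, then the run with parameter $R$ never restarts. In particular, there are only finitely many runs.*

*Proof.* Take $\zeta=0$ in (9), multiply by $k_n$, and insert the result into Lemma 3.4. This gives

$$k_n^2\|e_n\|^2+k_n\langle e_n,z\rangle\le R^2 .$$

Hence $k_n\|e_n\|\le2R$ in every iteration of the run. Summing (4), we find $\|\hat w_{n+1}\|\le4R(n+1)/k_{n+1}\le4R$. By (8), $\|w_{n+1}\|<5R$. $\square$

**Theorem 4.2.** *Let Assumption 3.1 hold. In every run of Algorithm 3.2, with its current value of $R$,*

$$\|r(x_n)\|\le144\,\frac{R}{\rho}\cdot\frac{R+a}{n}\quad\text{for }n\ge1,\qquad\quad G_R(x_n)\le4200\,\frac{R}{\rho}\cdot\frac{aR}{n}\quad\text{for }n\ge\frac{16R}{\rho}.$$

*Proof.* Let $\zeta:=w_n-q_n\in N_C(p_n)$ and

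$$v:=\lambda Ax_n+\zeta=F_n(x_n)+q_n-x_n .$$

Then $\|v\|\le9R/k_n$. Since $0\in s_nC$, we also have $\|q_n\|\le\|w_n\|\le5R$.

From $p_n-q_n=(\tau/n)q_n$ we obtain

$$\|x_n-p_n\|\le\frac{8R}{k_n}+\frac{5R\tau}{n}\le\frac{88R^2}{\rho n},\qquad \Big\|Ax_n+\frac\zeta\lambda\Big\|=\frac{\|v\|}{\lambda}\le\frac{144aR}{\rho n}.$$

The first estimate follows from Lemma 2.3.

Now let $n\ge\tau$, so that $t_n\le\frac12$ and $\|x_n\|\le6R$. Put $\sigma:=\langle\zeta,p_n\rangle$. By (3) and Lemma 2.2 (b),

$$\langle\zeta,x_n\rangle\ge s_n\sigma-\tfrac12t_n\rho\|\zeta\|\ge(1-\tfrac32t_n)\sigma\ge\tfrac14\sigma. \tag{10}$$

Monotonicity gives $\langle Ax_n,x_n\rangle\ge-a\|x_n\|$, and therefore

$$\langle\zeta,x_n\rangle=\langle v,x_n\rangle-\lambda\langle Ax_n,x_n\rangle\le\Big(\frac{9R}{2\tau}+\frac R\tau\Big)6R=\frac{33R^2}{\tau}.$$

Thus $\sigma\le132R^2/\tau$. For $y\in C$ with $\|y\|\le R$, we use $\langle\zeta,y\rangle\le\sigma$ and (10) to get

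$$\lambda\langle Ax_n,x_n-y\rangle=\langle v,x_n-y\rangle+\langle\zeta,y-x_n\rangle\le\frac{63R^2}{k_n}+\frac32t_n\sigma\le\frac{261R^2}{k_n}.$$

Division by $\lambda$ yields the second estimate. $\square$

Not knowing the distance to the solution set costs only a constant factor.

**Corollary 4.3.** *Let Assumption 3.1 hold, let $D:=\max\{\rho,\operatorname{dist}(0,\mathrm{SOL})\}$, and let $0<\varepsilon\le a$. Started with $R=\rho$, Algorithm 3.2 produces an iterate with residual at most $\varepsilon$ after at most $1160\,D(D+a)/(\rho\varepsilon)$ projections in total.*

*Proof.* The set SOL is closed and convex. By Proposition 4.1, all values of $R$ are at most $2D$, so their sum is at most $4D$. By Theorem 4.2, each run either restarts or reaches the required accuracy within $145R(R+a)/(\rho\varepsilon)$ projections. Sum these bounds, using $R+a\le2(D+a)$. $\square$

**Theorem 4.4.** *Let Assumption 3.1 hold. Then the iterates $x_n$ of the last run of Algorithm 3.2 converge strongly to a point of* SOL.

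*Proof.* By Proposition 3.5, the sequence $\{\hat w_n\}$ is bounded, $e_n\to0$, and $w_n-\hat w_n\to0$. Hence $\{\hat p_n\}$, $\{\hat\zeta_n\}$, and $\{\sigma_n\}$ are bounded, and

$$\hat q_n-\hat p_n\to0,\qquad\hat u_n-\hat p_n\to0,\qquad\hat g_n+\hat\zeta_n\to0. \tag{11}$$

Define

$$\psi_n:=\|\hat w_n\|^2-4\tau\sigma_n,\qquad \Psi(z,\zeta):=\|z+\zeta\|^2-4\tau\langle\zeta,z\rangle .$$

*Step 1:* We claim that every $(z,\zeta)\in Z$ satisfies

$$\limsup_{n\to\infty}\|\hat w_n-z-\zeta\|^2\le\Psi(z,\zeta)-\liminf_{n\to\infty}\psi_n. \tag{12}$$

Let $w:=z+\zeta$. Since $T_n\hat w_n=\hat w_n-2e_n$, inequality (9) gives

$$\|T_n\hat w_n-w\|^2\le\|\hat w_n-w\|^2+4t_n(\sigma_n-\langle\zeta,z\rangle).$$

Consequently,

$$\begin{aligned}k_{n+1}\|\hat w_{n+1}-w\|^2&=k_n\|T_n\hat w_n-w\|^2+\|w\|^2-\frac{k_n}{k_{n+1}}\|T_n\hat w_n\|^2\\&\le k_n\|\hat w_n-w\|^2+\Psi(z,\zeta)-\psi_n+o(1).\end{aligned}$$

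Summing over $n<N$, dividing by $k_N$, and letting $N\to\infty$ proves (12).

*Step 2:* We find a pair $(z,\zeta)\in Z$ with $\Psi(z,\zeta)\le\liminf\psi_n$. Choose a subsequence along which $\psi_n$ tends to its limit inferior and

$$\hat p_n\rightharpoonup z,\qquad\hat\zeta_n\rightharpoonup\zeta,\qquad\sigma_n\to\bar\sigma .$$

Then $z\in C$, and $\langle\zeta,y\rangle\le\bar\sigma$ for all $y\in C$.

For $y\in\operatorname{int}C$, monotonicity and (7) give $\langle\lambda Ay-\hat g_n,y-\hat u_n\rangle\ge0$. By (11), $\langle\hat g_n,\hat u_n\rangle\to-\bar\sigma$ along the subsequence. Passing to the limit, we obtain

$$\langle\lambda Ay+\zeta,y-z\rangle\ge\bar\sigma-\langle\zeta,z\rangle\ge0\qquad\forall y\in\operatorname{int}C. \tag{13}$$

Take $y=(1-t)z$ with $0<t<1$. Monotonicity between $y$ and $0$ implies $\langle Ay,z\rangle\ge\langle A0,z\rangle$. The left-hand side of (13) is therefore at most $-t\langle\lambda A0+\zeta,z\rangle$. Letting $t\downarrow0$ shows that $\bar\sigma=\langle\zeta,z\rangle$.

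Hence $\zeta\in N_C(z)$ and $(z,\zeta)\in Z$. Since $\hat w_n\rightharpoonup z+\zeta$ along the subsequence, weak lower semicontinuity of the norm gives $\Psi(z,\zeta)\le\liminf\psi_n$.

*Step 3:* For this pair, (12) yields $\hat w_n\to z+\zeta$, and hence $w_n\to z+\zeta$. It follows that

$$q_n=s_nP_C(w_n/s_n)\to P_C(z+\zeta)=z .$$

Since $\|x_n-q_n\|\le8R/k_n$, we conclude that $x_n\to z\in\mathrm{SOL}$. $\square$

**Remark 4.5.** (a) By (12), the limit pair minimizes $\Psi$ on $Z$. Suppose that $A$ is monotone and continuous on all of $C$. Then $\zeta=-\lambda Az$ by (7) and (11), and $(z',-\lambda Az')\in Z$ for every $z'\in\mathrm{SOL}$. Thus the limit minimizes

$$\|z\|^2+\lambda^2\|Az\|^2+(4\tau-2)\lambda\langle Az,z\rangle$$

over SOL. If $A$ is constant on SOL, then so is $\langle Az,z\rangle$ by (1), and the limit is $P_{\mathrm{SOL}}0$, as in [7]. This covers gradients of continuously differentiable convex functions on $H$. For general $A$, we do not claim convergence to the nearest solution.

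(b) The regularity of $A$ affects only the length of the inner loop. If $A$ has a known Lipschitz constant $L$, then $F_n$ is strongly monotone with modulus $1$ and Lipschitz continuous with constant $\Lambda:=1+\lambda L$. The method of [13] reduces the distance to its zero by a factor $\vartheta\le\frac12$ with $O(\Lambda\log(\Lambda/\vartheta))$ evaluations in $B_n$. With this inner loop, $O(R/(\rho\varepsilon))$ iterations need $O\big((R/\rho+LR/a)/\varepsilon\big)$ evaluations, up to a logarithmic factor. The number of projections remains independent of $L$. $\Diamond$

## 5 Lower Bound

In this section, a *method with $n$ projections* knows $\rho,R,a$ and the entire operator $A:H\to H$. It learns about $C$ only by choosing points $w^1,\dots,w^n\in H$ and receiving their projections onto $C$. It then returns a point $x=w^{n+1}$. Each $w^j$ is an arbitrary measurable function of the earlier answers and of a random seed. This model covers every line search and inner loop that uses only $A$.

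The construction uses a chain of orthogonal directions, as in lower bounds for linear equations [12], and thresholds against randomization, as in [18]. Lower bounds for other projection oracles appear in [5, 20]. Here the chain is placed at the tip of a narrow cone, which produces the factor $R/\rho$.

**Theorem 5.1.** *Let $\dim H=\infty$, $a>0$, $R\ge4\rho>0$, and $n\ge0$. Put*

$$\mu:=\min\Big\{1,\frac{R}{8\rho(n+2)}\Big\}.$$

*There is a continuous affine monotone operator $A:H\to H$ with $\|A0\|=a$ and the following property. For every method with $n$ projections, there is a closed convex set $C\supseteq B(0,\rho)$ such that $\mathrm{VI}(A,C)$ has a solution in $B(0,R)$ and, with probability at least $3/4$, the output $x$ either lies outside $C$ or satisfies both*

$$G_R(x)\ge\frac{\mu}{8}\,aR\qquad\text{and}\qquad\|r(x)\|\ge\frac{\mu}{8}\min\{a,R\}.$$

*Proof.* Set $m:=n+1$, $M:=2m+2$, and

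$$\theta:=\frac1{\sqrt M},\quad h:=\frac R2,\quad K:=\frac{R}{4\rho}\ge1,\quad \eta:=\frac{h}{4M^{3/2}},\quad L:=\frac{40aKM^2}{R}.$$

Then $\mu=\min\{1,K/M\}$. Choose an orthogonal decomposition $H=\mathbb Re\oplus\mathbb Rf_0\oplus V\oplus V'$ with unit vectors $e,f_0$ and infinite-dimensional closed subspaces $V,V'$. Define

$$W:=\mathbb R(e+\theta f_0)\oplus V,\qquad Ax:=-ae+LP_{W^\perp}x .$$

Below we choose orthonormal vectors $v_1,\dots,v_m\in V$ and $v_1',\dots,v_m'\in V'$. They determine the two orthonormal systems $\{f_i\}$ and $\{b_i\}$ through

$$f_{2i-1}:=\frac{v_i+v_i'}{\sqrt2},\qquad f_{2i}:=\frac{v_i-v_i'}{\sqrt2},\qquad b_i:=\frac{f_{2i-2}-f_{2i-1}}{\sqrt2}\qquad(1\le i\le m).$$

For $1\le j\le m$, let

$$\varphi_j(x):=\Big(\sum_{i=1}^j\max\{\langle x,b_i\rangle-\eta,0\}^2\Big)^{1/2},\qquad C_j:=\{x:\langle x,e\rangle+K\varphi_j(x)\le h\}.$$

Put $\varphi:=\varphi_m$ and $C:=C_m$. Each $\varphi_j$ is the distance to a polyhedron containing $0$. Hence $C_j$ is closed and convex, and $B(0,\rho)\subseteq C\subseteq C_j$ because $(1+K)\rho\le h$.

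The point

$$x^*:=h\Big(e+\theta\sum_{i=0}^{2m}f_i\Big)$$

belongs to $W$ and satisfies $\varphi(x^*)=0$ and $\|x^*\|\le\sqrt2h\le R$. It maximizes $\langle\cdot,e\rangle$ over $C$, and $Ax^*=-ae$. Thus $x^*$ solves $\mathrm{VI}(A,C)$.

*Step 1: Choice of the vectors.* For $j=1,\dots,m$, let $w^j$ be the random point chosen by the method when its earlier queries $w^i$ are answered by $P_{C_i}w^i$. This point depends only on those $v_i,v_i'$ with $i<j$.

Orthonormal sequences converge weakly to zero, and pointwise convergence of random variables implies convergence in probability. We can therefore choose deterministic unit vectors $v_j\in V$ and $v_j'\in V'$, orthogonal to the earlier ones, such that

$$|\langle w^i,v_j\rangle|\le\eta/2\quad\text{and}\quad|\langle w^i,v_j'\rangle|\le\eta/2\qquad\text{for all }i\le j \tag{14}$$

with probability at least $1-1/(4m)$. From now on, we work on the event that (14) holds for all $j$. Its probability is at least $3/4$.

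For $i>j$, (14) gives $|\langle w^j,b_i\rangle|\le\eta$. The set $C_j$ is invariant under translations along these $b_i$, so projecting onto $C_j$ does not change these components. Hence $P_{C_j}w^j\in C$, which implies $P_{C_j}w^j=P_Cw^j$.

Thus all answers are correct for $C$. The output is $x=w^m$, and $|\langle x,f_{2m}\rangle|\le\eta$. We may assume that $x\in C$.

*Step 2: The output cannot be close to both $W$ and the tip of $C$.* Let

$$d:=\|P_{W^\perp}x\|,\qquad \Delta:=h-\langle x,e\rangle\ge K\varphi(x)\ge0 .$$

Telescoping along the $f_i$ gives

$$\theta e=f_{2m}+\Big(\theta e-f_0+\sqrt2\sum_{i=1}^mv_i'\Big)+\sqrt2\sum_{i=1}^mb_i .$$

The vector in parentheses lies in $W^\perp$ and has norm at most $\sqrt M$. Moreover, $\sum_i\langle x,b_i\rangle\le\sqrt m\,\varphi(x)+m\eta$. Taking the inner product with $x$ and dividing by $\theta$, we obtain

$$h-\Delta\le M\big(d+\varphi(x)\big)+M^{3/2}\eta\le Md+\frac MK\Delta+\frac h4 .$$

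Since $1+M/K\le2/\mu$, this proves

$$d\le\frac{R}{8M}\quad\Longrightarrow\quad\Delta\ge\frac{\mu R}{8}. \tag{15}$$

*Step 3: The gap.* We have

$$G_R(x)\ge\langle Ax,x-x^*\rangle=a\Delta+Ld^2 .$$

If $d\le R/(8M)$, the claim follows from (15). Otherwise, $Ld^2\ge aR/8$.

*Step 4: The residual.* We may assume that $\|r(x)\|\le a/4$. Let $p:=P_C(x-Ax)$ and $\nu:=x-Ax-p\in N_C(p)$. Then

$$\nu+LP_{W^\perp}x=ae+r(x). \tag{16}$$

The inequality defining $C$ is strict at $0$. Hence $\nu=\beta(e+Kb)$ for some $b\in\partial\varphi(p)$ and $\beta\ge0$, where $\beta=0$ unless this inequality is active at $p$. The subgradient has the form $b=\sum_ic_ib_i$ with $\|b\|\le1$, and $\|b\|=1$ if $\varphi(p)>0$.

The inner product of (16) with $x^*$ gives $|\beta-a|\le\sqrt2\|r(x)\|$. Thus $a/2\le\beta\le3a/2$, and the inequality is active at $p$.

*Case 1: $\varphi(p)>0$.* With $c_{m+1}:=0$, we have $\langle b,v_i\rangle=(c_{i+1}-c_i)/2$. Hence $|c_i|\le2\sqrt m\,\|P_Vb\|$ for all $i$, and so $1=\|b\|\le M\|P_Vb\|$. Projecting (16) onto $V$ yields

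$$\|r(x)\|\ge\beta K\|P_Vb\|\ge\frac{aK}{2M}\ge\frac{a\mu}2 .$$

*Case 2: $\varphi(p)=0$.* Then $\langle p,e\rangle=h$, so $\Delta\le\|r(x)\|$. By (16),

$$Ld\le\|\nu\|+a+\|r(x)\|\le5aK .$$

Therefore $d\le R/(8M)$, and (15) gives $\|r(x)\|\ge\mu R/8$. $\square$

Combining the two bounds determines the number of projections.

**Corollary 5.2.** *Let $\dim H=\infty$, $a>0$, $R\ge4\rho$, and $0<\varepsilon<1/8$. Consider all problems satisfying Assumption 3.1 with $\|A0\|\le a$ and a solution in $B(0,R)$. Let $N(\varepsilon)$ be the least number of projections with which some method, evaluating $A$ freely, finds for each of these problems a feasible point with $G_R(x)\le\varepsilon aR$, with probability at least $1/2$. Then*

$$\frac{R}{64\rho\varepsilon}-2\ \le\ N(\varepsilon)\ \le\ \Big\lceil\frac{4200R}{\rho\varepsilon}\Big\rceil .$$

*If $a=R$, the same bounds hold for the criterion $\|r(x)\|\le\varepsilon R$.*

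*Proof.* The upper bounds follow from Proposition 4.1 and Theorem 4.2. If $n<R/(64\rho\varepsilon)-2$, then $\mu/8>\varepsilon$, and Theorem 5.1 applies. $\square$

Theorem 5.1 also explains the role of Assumption 3.1 (a). If no ball is supplied, we may take $\rho=R/(8(n+2))$, so that $\mu=1$. For every $n$, the worst-case residual then stays at least $\min\{a,R\}/8$. These problems satisfy the assumptions of [7]. Under those assumptions alone, therefore, no method with feasible output has a rate depending only on $a$, $R$, and the number of projections.

## 6 Final Remarks

For continuous monotone operators on sets with a known interior ball, the dimension-free number of projections needed for a relative gap $\varepsilon$ has the order $R/(\rho\varepsilon)$ when $R\ge4\rho$. A strongly convergent method with one projection per iteration attains this order. Keeping all evaluations inside $C$ thus costs only a constant factor in projections, compared with knowing $A$ everywhere.

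The method does not cover sets without interior points, such as the pointwise constraints in $L^2$ considered in [7]. The length of its inner loop is finite, but we do not bound it for general continuous operators. The two residual bounds match only when $a$ and $R$ are comparable. Finally, the operators in Theorem 5.1 are large away from $W$, and we leave open the optimal dependence on $R/\rho$ when $\|Ax\|\le a$ on all of $C$.
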